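\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[lem]{Example}

\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A note on the edge flip walk for random chordal graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast the edge flip walk on a Markov equivalence class mixes when the underlying chordal graph is typical. For a uniformly random chordal graph on $n$ vertices, which has large overlapping cliques, the walk has cutoff at $n^4\log n/(32\pi^2)$ steps. If the clique size is bounded by any constant $q\geq 3$, the walk is far slower: $n^{-1/4}\log t_{\mix}$ converges in distribution to an explicit multiple of the range of the Brownian snake. No chain that reverses $o(\sqrt n)$ edges per step improves this exponent.

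Keywords: Markov equivalence class; random chordal graph; mixing time; Brownian snake
\end{abstract}

\maketitle

\section{Introduction}

A {\em Bayesian network} describes conditional independence among random variables by means of a directed acyclic graph (DAG). Two DAGs describe the same model, and are called {\em Markov equivalent}, when they have the same underlying graph and the same {\em $v$-structures}, that is, induced subgraphs $a\to c\leftarrow b$. Observational data cannot separate equivalent DAGs, so one often wants to sample uniformly from a class. The edges whose direction varies within the class form a chordal graph, and its components can be oriented independently~\cite{AMP}.

Accordingly, let $G$ be a connected chordal graph with $n\geq2$ vertices and $m$ edges, and let $\Omega(G)$ be the set of its acyclic orientations with no $v$-structure. We call these simply {\em orientations}. Let $H_G$ be the graph on $\Omega(G)$ joining orientations that differ in one edge. A step of the {\em edge flip walk} of Bernstein and Tetali~\cite{BT} picks a uniform edge of $G$ and reverses it if the result lies in $\Omega(G)$. To avoid periodicity, our chains take their steps at the times of a rate one Poisson process. We write $t_{\mix}(G,\varepsilon)$ for the time the walk needs to come within total variation distance $\varepsilon$ of uniform from the worst start, and $t_{\mix}(G)=t_{\mix}(G,1/4)$.

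Three known facts will be used.
\begin{enumerate}
\item[(F1)] Each orientation has a unique source, and every shortest path starting at the source is directed away from it~\cite[Propositions 2 and 3]{BT}.
\item[(F2)] Any two orientations are joined by a path in $H_G$ that reverses only edges on which they differ~\cite{Chi}.
\item[(F3)] Any ordering of a clique is the beginning of a topological order of some orientation. This follows from maximum cardinality search~\cite{TY}.
\end{enumerate}
Let $\Omega(G,v)$ be the set of orientations with source $v$, and let $H_G(v)$ be the subgraph of $H_G$ that it induces. By (F3), the number $a_G(v)=|\Omega(G,v)|$ is positive.

\begin{prop}\label{basic}
Each graph $H_G(v)$ is connected. If two orientations differ in at most $\ell$ edges, their sources are at distance at most $\ell$ in $G$.
\end{prop}
\begin{proof}
Orientations with source $v$ agree on the edges at $v$, so the path in (F2) keeps $v$ a source. By (F1), two orientations disagree on every edge of a shortest path between their sources.
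\end{proof}

Bernstein and Tetali showed that the walk can be exponentially slow, and pointed to large cliques that overlap in about half of their vertices as the obstruction. We ask what happens on a {\em typical} chordal graph. Almost every chordal graph has such overlaps, so one might expect slow mixing to be typical, and a bound on the clique size to cure it. Both expectations turn out to be wrong.

The answer takes four sections. Section~\ref{cut} shows that, when $G$ has small blocks, $\log t_{\mix}(G)$ is close to the depth of the deepest valley of the function $\log a_G$. Section~\ref{valley} studies this depth for a random walk indexed by a tree, and proves by a bijection that in the limit it has the law of half the range. Section~\ref{small} deduces the main result. If $G_n$ is a uniform connected chordal graph on $[n]=\{1,\dots,n\}$ with cliques of size at most $q$, where $q\geq3$ is fixed, then
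\[ n^{-1/4}\log t_{\mix}(G_n)\longrightarrow c_q W \quad\text{in distribution},\]
where $c_q>0$ and $W$ is the range of the Brownian snake. The limit is the same for the best chain that reverses $o(\sqrt n)$ edges at a time, while $\sqrt n\log^3n$ edges suffice for fast mixing. Section~\ref{large} removes the bound on the cliques and finds that, for every $\varepsilon\in(0,1)$, almost every connected chordal graph has
\[ t_{\mix}(G,\varepsilon)=(1+o(1))\,\frac{n^4\log n}{32\pi^2}.\]

We know of no earlier theorem on the mixing time of this walk for a random chordal graph. The closest result is the spectral gap bound of~\cite[Theorem 13]{BT}. It is exponentially small on the graphs of Section~\ref{large}, and Example~\ref{diamond} shows that it does not hold in the stated generality. The sampling problem itself now has exact solutions by dynamic programming, due to Talvitie and Koivisto~\cite{TK} for bounded cliques and to Wien\"obst, Bannach and Li\'skiewicz~\cite{WBL} in polynomial time for all graphs. Edge flips, under the name of covered edge reversals, remain a basic move of samplers for structure learning~\cite{CK}. Our results show that such local moves typically fail on the bounded clique instances where dynamic programming is cheapest. Note that a uniform chordal graph is a uniform equivalence class without $v$-structures. The class of a uniform DAG is a different object, and is typically very small~\cite{SS}.

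The slow mixing is of the kind found by Sinai~\cite{Sin} for a walk in a random potential on $\mathbb Z$. Here the stationary distribution is uniform, and the potential arises from counting orientations. Walks in random potentials on trees, and the valleys of such potentials, are studied in~\cite{And,Val}. The variable $W$ is, up to scale, the limiting radius of a random planar quadrangulation~\cite{CS}; see~\cite{Del} for moment computations.

\section{Edge Flips and Cut Vertices}\label{cut}

This section reduces the mixing time to a property of the numbers $a_G(v)$. Sorting orientations by their source goes back to He, Jia and Yu~\cite{HJY}.

A {\em block} of $G$ is a maximal connected subgraph with no cut vertex, so it is an edge or is $2$-connected. The {\em gate} $g_B(v)$ of a vertex $v$ in a block $B$ is the vertex of $B$ nearest to $v$. Every path from $v$ to $B$ passes through it. A vertex $x\neq v$ is the gate of $v$ in all but exactly one of the blocks containing $x$. Two vertices of one block have the same gate in every other block.

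\begin{prop}\label{product}
Restriction to the blocks identifies $H_G(v)$ with the Cartesian product of the graphs $H_B(g_B(v))$. In particular, if $u$ and $v$ lie in a block $B$, then
\begin{equation}\label{ratio}
\frac{a_G(u)}{a_G(v)}=\frac{a_B(u)}{a_B(v)}.
\end{equation}
\end{prop}
\begin{proof}
By (F1), an orientation with source $v$ directs the edges of $B$ at $g_B(v)$ away from $g_B(v)$. Its restriction therefore lies in $\Omega(B,g_B(v))$. Conversely, choose a member of $\Omega(B,g_B(v))$ for each $B$. The union is acyclic, since every cycle lies in one block. The vertex $v$ has no parents. Any other vertex has all its parents in one block, where they form a clique. So the union lies in $\Omega(G,v)$. In~\eqref{ratio}, the factors from the other blocks cancel.
\end{proof}

The source thus feels a drift on crossing any block for which $a_B$ is not constant. Only complete blocks are free of drift.

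\begin{prop}\label{drift}
For a chordal block $B$, the function $a_B$ is constant if and only if $B$ is complete.
\end{prop}
\begin{proof}
It is constant on a complete graph by symmetry. Suppose $B$ is not complete. As $B$ is chordal, some vertex $v$ has a closed neighborhood $K$ that is a clique, and $K\neq V(B)$. By $2$-connectivity there is a path with distinct ends $u,u'\in K$ and nonempty interior outside $K$. A shortest such path closes up with the edge $uu'$ to a chordless cycle, so it has just one interior vertex $w$.

By (F1), no edge enters $K$ in an orientation with source $v$. Reordering $K$ arbitrarily then gives another orientation. Exchanging $u$ and $v$ in the order of $K$ is therefore an injection from $\Omega(B,v)$ to $\Omega(B,u)$, and no edge enters $K$ in any orientation in its image. By (F3), some orientation begins with $u,w,u'$. It has source $u$, and the edge $w\to u'$ enters $K$. Hence $a_B(u)>a_B(v)$.
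\end{proof}

\begin{defn}
The {\em depth} of a real function $\varphi$ on the vertices of a connected graph $G$ is
\[\Lambda(G,\varphi)=\max\big\{\min(\varphi(u),\varphi(v))-\varphi(w)\ :\ w \text{ lies on every path from $u$ to $v$}\big\}.\]
The three vertices need not be distinct, so the depth is nonnegative.
\end{defn}

We also need to measure the cost of moving inside one block. For a connected graph $H$, let $\lambda(H)$ be the largest constant such that every function $f$ on $H$, with mean $\bar f$, satisfies
\[\lambda(H)\sum_{x}(f(x)-\bar f)^2\leq \cE(f):=\sum_{xy\in E(H)}(f(x)-f(y))^2 .\]
This is the spectral gap of the Laplacian, and is infinite for a single vertex. The gap of a Cartesian product is the least gap of a factor, and Cauchy--Schwarz along paths gives $\lambda(H)\geq|V(H)|^{-2}$. Let $\kappa(G)$ be the maximum of $1$ and of all the numbers $1/\lambda(H_B)$ and $1/\lambda(H_B(x))$, over blocks $B$ and vertices $x\in B$. If no block has more than $b$ vertices, then
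\begin{equation}\label{kappa}
\kappa(G)\leq (b!)^2 .
\end{equation}

Call a Markov chain on $\Omega(G)$ {\em $\ell$-local} if it preserves the uniform distribution and reverses at most $\ell$ edges in a step. It need not be reversible. The edge flip walk is $1$-local. The next theorem is an energy barrier estimate in the spirit of Holley and Stroock~\cite{HS}.

\begin{thm}\label{barrier}
Let $\varphi=\log a_G$ and $\Lambda=\Lambda(G,\varphi)$. Then
\[\frac{e^{\Lambda}}{4n}\leq t_{\mix}(G)\leq n^6\kappa(G)\,e^{\Lambda}.\]
Moreover, every $\ell$-local chain has mixing time at least $e^{\Lambda-\osc(\ell-1)}/(4n)$, where $\osc(r)$ is the maximum of $|\varphi(x)-\varphi(y)|$ over vertices at distance at most $r$ in $G$.
\end{thm}
\begin{proof}
Write $a=a_G$ and $\kappa=\kappa(G)$. We begin with the bound for $\ell$-local chains, whose case $\ell=1$ is the lower bound for the walk. Every mixing time is at least $1/4$, since no step is taken by then with probability $e^{-1/4}>3/4$. So assume $\Lambda>0$, and let $u,v,w$ attain the depth. Then $u$ and $v$ lie in different components of $G-w$. For one of these two components, the set $A$ of orientations with source in it contains at most half of $\Omega(G)$. Also $|A|\geq e^{\Lambda}a(w)$.

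Start the chain from the uniform distribution on $A$. After any number of steps, each state has probability at most $1/|A|$. By Proposition~\ref{basic}, a step out of $A$ ends at an orientation whose source is within distance $\ell-1$ of $w$. There are at most $ne^{\osc(\ell-1)}a(w)$ of these. The distance from uniform at time $t$ is therefore at least $\frac12-tne^{\osc(\ell-1)-\Lambda}$, which gives the bound.

For the upper bound, let $f$ be a function on $H_G$ and let $f_v$ be its mean on $\Omega(G,v)$. Let $\cE_B(f)$ be the part of $\cE(f)$ that comes from flips of edges of the block $B$. Proposition~\ref{product} gives $\lambda(H_G(v))\geq1/\kappa$, so
\begin{equation}\label{within}
\sum_v\sum_{x\in\Omega(G,v)}(f(x)-f_v)^2\leq\kappa\,\cE(f).
\end{equation}

Next let $u\neq v$ lie in a block $B$. By Proposition~\ref{product}, the orientations with source in $B$ form a set $\Omega(B)\times R$, where $R$ lists the choices for the other blocks. For $r\in R$, apply Cauchy--Schwarz and the definition of $\kappa$ to the function $f(\cdot,r)$ on $H_B$. The squared difference of its means on $\Omega(B,u)$ and $\Omega(B,v)$ is at most $\kappa\,(1/a_B(u)+1/a_B(v))\,\cE(f(\cdot,r))$. Averaging over $r$, and using $a(u)=a_B(u)|R|$ and $a(v)=a_B(v)|R|$, we get
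\begin{equation}\label{across}
(f_u-f_v)^2\leq\kappa\left(\frac1{a(u)}+\frac1{a(v)}\right)\cE_B(f).
\end{equation}

Let $v^*$ maximize $a$. Given $v\neq v^*$, list in order the vertices $v=w_0,\dots,w_k=v^*$ that lie on every path from $v$ to $v^*$. Consecutive ones share a block, these $k$ blocks are distinct, and $a(w_i)\geq e^{-\Lambda}a(v)$ for all $i$. By~\eqref{across} and Cauchy--Schwarz, $a(v)(f_v-f_{v^*})^2\leq 2n\kappa e^{\Lambda}\cE(f)$. Summing over $v$ and adding~\eqref{within} gives
\[\sum_{x\in\Omega(G)}(f(x)-f_{v^*})^2\leq 2n^2\kappa e^{\Lambda}\,\cE(f).\]
Thus $1/\lambda(H_G)\leq2n^2\kappa e^{\Lambda}$. The distance from uniform at time $t$ is at most $\frac12|\Omega(G)|^{1/2}e^{-t\lambda(H_G)/m}$. Since $|\Omega(G)|\leq2^m$ and $m\leq n^2/2$, it follows that $t_{\mix}(G)\leq n^4/(2\lambda(H_G))$.
\end{proof}

\begin{example}\label{blockgraph}
If every block of $G$ is complete, then $\Lambda=0$. The graphs $H_B$ and $H_B(x)$ are permutohedra, and the permutohedron on $b\geq2$ letters has gap $2-2\cos(\pi/b)\geq4/b^2$ by~\cite{Bac}. Hence $t_{\mix}(G)\leq n^8$.
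\end{example}

\begin{example}\label{diamond}
Let $B$ be $K_4$ with one edge removed. Then $a_B$ is $2$ at the vertices of degree two and $3$ at those of degree three. Take vertices $w_{-k},\dots,w_k$ and join each consecutive pair by a copy of $B$, in which the vertex nearer to $w_0$ has degree two and the other has degree three. The resulting graph has $n=6k+1$ and $\Lambda\geq k\log(3/2)$, so the walk is exponentially slow.

All maximal cliques of this graph are triangles, and~\cite[Theorem 13]{BT} would give it a polynomial mixing time. The discrepancy comes from the description of $H_G$ in~\cite[Proposition 9]{BT}, which allows two orientations of a copy of $B$ whichever vertex it is entered from. We use neither statement.
\end{example}

\section{Valleys of a Random Walk on a Tree}\label{valley}

In a random graph the drifts of successive blocks point in random directions, and $\log a_G$ will be a random walk indexed by a tree. This section finds the limiting law of its depth.

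We begin with steps $\pm1$ on a fixed tree. The proof applies a discrete form of L\'evy's transformation, which relates a Brownian motion minus its running minimum to a reflected Brownian motion. Abraham and Le Gall~\cite{AL} use that transformation on the Brownian tree. Here it is applied outward from the maximum, and only below a given level. On an interval, the depth is the length of the second longest bar in the persistence barcode, for which see~\cite{Per}.

\begin{prop}\label{half}
Let $T$ be a finite tree, and let $S:V(T)\to\mathbb Z$ have independent uniform $\pm1$ increments along the edges. For every integer $h\geq1$,
\[\PP\big(\Lambda(T,S)\leq h-1\big)\leq\PP\big(\max S-\min S\leq2h\big)\leq\PP\big(\Lambda(T,S)\leq h\big).\]
\end{prop}
\begin{proof}
Fix an order on the vertices, and call the first maximizer of a function its {\em top}. It is enough to prove the inequalities with each event intersected with the event that the top is a given vertex $v$. Root $T$ at $v$ and normalize $S(v)=0$. Let $M(x)$ be the minimum of $S$ on the path from $v$ to $x$, and let $D=S-M$. The path between two vertices is covered by their paths to $v$. So if $v$ is the top, then $\Lambda(T,S)=\max D$.

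Call $x$ {\em deep} if $M(x)\leq-h$, and define
\[S'(x)=\begin{cases}
S(x)&\text{if $x$ is not deep},\\
-h+D(x)&\text{if $x$ is deep and $M(x)+h$ is even},\\
-h-1-D(x)&\text{if $x$ is deep and $M(x)+h$ is odd}.
\end{cases}\]
Note that $S'(x)=S(x)$ whenever $M(x)\geq-h$. Let $y$ be a child of $x$. If $x$ is not deep, then $S$ and $S'$ have the same increment from $x$ to $y$. If $x$ is deep, then
\[S'(y)-S'(x)=(-1)^{M(x)+h}\big(S(y)-S(x)\big).\]
This is immediate when $M(y)=M(x)$. Otherwise $S$ steps down, $D(x)=D(y)=0$, and the parity changes, so it holds again. Each increment is thus multiplied by a sign determined by the increments nearer to $v$. Hence $S\mapsto S'$ is a bijection of the set of functions with $\pm1$ increments that vanish at $v$.

Suppose $S$ has top $v$ and depth at most $h-1$. Then $-2h\leq S'\leq-1$ at deep vertices, and $-h<S'=S\leq0$ elsewhere. So $S'$ has top $v$ and range at most $2h$. This proves the first inequality.

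Suppose $S'$ has top $v$ and range at most $2h$, so that $-2h\leq S'\leq0$. Then $D\leq h$ in each of the three cases. Where $M\geq-h$ we have $S=S'$, and elsewhere $S=M+D\leq-1$. So $S$ has top $v$ and depth at most $h$. This proves the second inequality.
\end{proof}

Let $\mathbf e$ be the standard Brownian excursion on $[0,1]$. Given $\mathbf e$, let $Z$ be the continuous centered Gaussian process with $\operatorname{Cov}(Z_s,Z_t)=\min_{[s,t]}\mathbf e$ for $s\leq t$. This is the head of the {\em Brownian snake}, and its range
\[W=\max Z-\min Z\]
is almost surely positive and finite. Put $d(s,t)=d(t,s)=\mathbf e_s+\mathbf e_t-2\min_{[s,t]}\mathbf e$. Almost surely, $Z_s=Z_t$ for all $s,t$ with $d(s,t)=0$; see~\cite{LM}. We will use the one-type case of~\cite[Theorems 2 and 4]{Mie}.

\begin{thm}[Miermont]\label{snake}
Let $\mu$ be an offspring distribution with $\mu_1>0$, mean one, variance $\sigma^2>0$ and a finite exponential moment. For each $k$, let $\nu_k$ be a centered law on $\mathbb R^k$. Assume that $\int|y|^9\,d\nu_k$ grows at most polynomially in $k$, and that $\theta^2:=\sum_k\mu_k\int|y|^2\,d\nu_k$ is positive. Let $T_n$ be a $\mu$-Galton--Watson tree conditioned to have $n$ vertices. Let $S$ vanish at the root, and let its increments from each vertex with $k$ children to those children have law $\nu_k$, independently over vertices.

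List the vertices in depth-first order as $x_0,\dots,x_{n-1}$, put $x_n=x_0$, and write $|x|$ for the height of $x$. Then, in distribution for the Skorokhod topology,
\[\left(\frac{\sigma\,|x_{\lfloor ns\rfloor}|}{2\sqrt n},\ \frac{S(x_{\lfloor ns\rfloor})}{\theta\sqrt{2/\sigma}\;n^{1/4}}\right)_{0\leq s\leq1}\longrightarrow(\mathbf e_s,Z_s)_{0\leq s\leq1}.\]
\end{thm}

\begin{cor}\label{depthlimit}
In the setting of Theorem~\ref{snake}, $n^{-1/4}\Lambda(T_n,S)\to\theta W/\sqrt{2\sigma}$ in distribution. If $r_n=o(\sqrt n)$, the maximum of $n^{-1/4}|S(x)-S(y)|$ over vertices at distance at most $r_n$ tends to $0$ in probability.
\end{cor}
\begin{proof}
By Skorokhod's representation theorem we may assume that the convergence is almost sure. It is then uniform, as the limit is continuous. Let $z_n(s)$ be the second coordinate above, and let $d_n(s,t)$ be $\sigma/(2\sqrt n)$ times the distance from $x_{\lfloor ns\rfloor}$ to $x_{\lfloor nt\rfloor}$. For $i\leq j$, the height of the last common ancestor of $x_i$ and $x_j$ is within one of $\min_{i\leq l\leq j}|x_l|$. So $d_n\to d$ uniformly. Passing to convergent subsequences shows that
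\begin{equation}\label{close}
d_n(s_n,t_n)\to0\quad\text{implies}\quad z_n(s_n)-z_n(t_n)\to0 .
\end{equation}
This proves the second claim.

Let $\Lambda_n$ be the maximum of $\min(z_n(s),z_n(t))-z_n(u)$ over triples with $d_n(s,u)+d_n(u,t)=d_n(s,t)$. Then $\Lambda(T_n,S)=\theta\sqrt{2/\sigma}\,n^{1/4}\Lambda_n$. Define $\Lambda_\infty$ in the same way from $Z$ and $d$. Taking subsequential limits of maximizing triples gives $\limsup\Lambda_n\leq\Lambda_\infty$. Conversely, let $s,t,u$ attain $\Lambda_\infty$. Let $u_n$ index the vertex nearest to $x_{\lfloor nu\rfloor}$ on the path from $x_{\lfloor ns\rfloor}$ to $x_{\lfloor nt\rfloor}$. Then
\[2d_n(u,u_n)=d_n(s,u)+d_n(u,t)-d_n(s,t)\to0,\]
so $z_n(u_n)\to Z_u$ by~\eqref{close}. The triples $s,t,u_n$ give $\liminf\Lambda_n\geq\Lambda_\infty$. Thus $\Lambda_n\to\Lambda_\infty$. Also the range of $z_n$ tends to $W$.

The law of $\Lambda_\infty$ does not depend on the $\nu_k$, so it can be found using independent uniform $\pm1$ increments. Proposition~\ref{half}, applied conditionally on $T_n$, then gives $\PP(\Lambda_\infty\leq x)=\PP(W\leq2x)$ at all common continuity points $x>0$. So $\Lambda_\infty$ has the law of $W/2$.
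\end{proof}

\section{Random Chordal Graphs with Small Cliques}\label{small}

The argument applies to any class of chordal graphs defined by a sufficiently small family of blocks. Let $\cB$ be a family of chordal blocks that is closed under isomorphism and contains the single edge. Let $\cB_k$ be the set of its members on $[k]$, and let $\beta(z)=\sum_{k\geq2}|\cB_k|z^k/k!$. The family is {\em subcritical} if $y\beta''(y)=1$ for some $y>0$ smaller than the radius of convergence of $\beta$. In that case define $\sigma>0$ and $\theta\geq0$ by
\begin{equation}\label{constants}
\sigma^2=1+y^2\beta'''(y),\qquad
\theta^2=\sum_{k\geq2}\frac{y^{k-1}}{k!}\sum_{B\in\cB_k}\ \sum_{i,j\in[k]}\left(\log\frac{a_B(i)}{a_B(j)}\right)^2 .
\end{equation}
The series converges, since $1\leq a_B\leq k!$ for $B\in\cB_k$.

If all members of $\cB$ are complete, then every graph built from them has $t_{\mix}\leq n^8$ by Example~\ref{blockgraph}. One further block changes the typical behavior entirely.

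\begin{thm}\label{main}
Let $\cB$ be subcritical and contain a block that is not complete. Let $G_n$ be uniform among the connected graphs on $[n]$ with all blocks in $\cB$. Then $\theta>0$ and
\[\frac{\log t_{\mix}(G_n)}{n^{1/4}}\longrightarrow\frac{\theta}{\sqrt{2\sigma}}\,W\quad\text{in distribution}.\]
If $1\leq\ell_n=o(\sqrt n)$, the same holds with $t_{\mix}(G_n)$ replaced by the infimum of the mixing times of all $\ell_n$-local chains on $\Omega(G_n)$.
\end{thm}
\begin{proof}
Proposition~\ref{drift} gives $\theta>0$. We use the coupling of $G_n$ with a Galton--Watson tree due to Panagiotou, Stufler and Weller~\cite{PSW}, and include its short derivation.

Choose a uniform root $\rho$ of $G_n$. Each $x\neq\rho$ lies in exactly one block $B$ with $g_B(\rho)\neq x$. Declaring $g_B(\rho)$ to be the parent of $x$ defines a tree $T_n$ on $[n]$. The blocks in which $x$ is the gate of $\rho$ form a {\em bouquet} on $x$ and its children, meaning a union of members of $\cB$ that contain $x$ and are otherwise disjoint. With $k$ given children, the number of bouquets is $k!\,[z^k]e^{\beta'(z)}$. Rooted graphs in the class correspond bijectively to rooted trees with a bouquet at every vertex.

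Order the $k_x$ children of each vertex $x$ uniformly at random, and forget the labels. The result is a plane tree with a bouquet on $\{0,\dots,k_x\}$ at each $x$, where $0$ stands for $x$. Each such object has $n!$ labelings, so its probability is proportional to $\prod_x1/k_x!$. Since $\sum_xk_x=n-1$, it follows that $T_n$ is a conditioned Galton--Watson tree with offspring generating function $\exp(\beta'(yz)-\beta'(y))$. Given the tree, the bouquets are independent and uniform. The offspring law $\mu$ has $\mu_1>0$, mean one, variance $\sigma^2$ and a finite exponential moment.

Let $\varphi=\log a_{G_n}$. By~\eqref{ratio}, the increment of $\varphi$ from $x$ to its $j$th child is $\log(a_B(j)/a_B(0))$, where $B$ is the block of the bouquet containing $j$. It depends only on that bouquet, and its absolute value is at most $\log k_x!$. Given its vertex set, $B$ is a uniform member of $\cB$ on that set. Exchanging $0$ and $j$ shows that the increment has mean zero. Finally, on marking one block of a bouquet, the other blocks contribute a factor $e^{\beta'(y)}$ that cancels the normalization of $\mu$. The expected sum of the squared increments under $\mu$ is therefore
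\[\sum_{k\geq2}\frac{y^{k-1}}{(k-1)!}\sum_{B\in\cB_k}\sum_{j\in[k]}\left(\log\frac{a_B(j)}{a_B(1)}\right)^2=\theta^2 .\]
So Corollary~\ref{depthlimit} applies to $S=\varphi-\varphi(\rho)$.

An unconditioned tree has $n$ vertices with probability of order $n^{-3/2}$. By the exponential moment and a union bound, all $k_x$ are $O(\log n)$ with high probability. The same is then true of the size $b$ of the largest block, and so $\log b!=o(n^{1/4})$.

It remains to compare the depths on $G_n$ and on $T_n$. The ends of a tree edge share a block, so they are connected in $G_n-w$ unless one of them is $w$. Hence a vertex $w$ that lies on every path from $u$ to $v$ in $G_n$ lies on their tree path. Conversely, let $w$ be interior to the tree path from $u$ to $v$. Some child $w'$ of $w$ is on this path, and the subtree at $w'$ contains exactly one of $u,v$. Every edge of $G_n$ joins a parent to a child or joins two siblings, so all edges leaving that subtree are incident to $w'$. Thus $w'$ lies on every path from $u$ to $v$ in $G_n$. As $|\varphi(w)-\varphi(w')|\leq\log b!$, we obtain
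\[\Lambda(T_n,\varphi)-\log b!\leq\Lambda(G_n,\varphi)\leq\Lambda(T_n,\varphi).\]

The first claim now follows from Theorem~\ref{barrier}, the bound~\eqref{kappa} and Corollary~\ref{depthlimit}. For the second, distances in $T_n$ are at most twice those in $G_n$, so $n^{-1/4}\osc(\ell_n-1)\to0$ in probability by Corollary~\ref{depthlimit}. Theorem~\ref{barrier} bounds the infimum from below, and the edge flip walk bounds it from above.
\end{proof}

\begin{cor}\label{bounded}
Fix $q\geq3$, and let $G_n$ be uniform among the connected chordal graphs on $[n]$ whose cliques have at most $q$ vertices. Then the conclusions of Theorem~\ref{main} hold, with $c_q=\theta/\sqrt{2\sigma}>0$ given by~\eqref{constants}.
\end{cor}
\begin{proof}
Let $\cB$ consist of the chordal blocks with cliques of size at most $q$, or equivalently with tree-width at most $q-1$. It contains the block of Example~\ref{diamond}. Castellv\'i, Drmota, Noy and Requil\'e~\cite[Theorem 1.1]{CDNR} show that $|\cB_k|\sim c\,k^{-5/2}\gamma^kk!$ for some $c,\gamma>0$. So $z\beta''(z)$ increases from $0$ to infinity on $[0,1/\gamma)$, and $\cB$ is subcritical.
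\end{proof}

The scale $\sqrt n$ in Theorem~\ref{main} is best possible up to logarithms.

\begin{prop}
In the setting of Theorem~\ref{main}, with high probability there is a $\lceil\sqrt n\log^3n\rceil$-local chain on $\Omega(G_n)$ with mixing time $O(n\log n)$.
\end{prop}
\begin{proof}
From an orientation with source $v$, pick a vertex $u$ with probability proportional to $a_{G_n}(u)$, and pick a uniform block $B_0$. For $B=B_0$, and for each block $B$ with $g_B(u)\neq g_B(v)$, resample the orientation of $B$ uniformly from $\Omega(B,g_B(u))$. By Proposition~\ref{product}, the result has source $u$ and the uniform distribution is preserved.

Run two copies with the same choices of $u$ and $B_0$. After one step their sources agree. From then on they resample the same blocks, and we give them the same outcomes. They coincide once every block has served as $B_0$, which takes $O(n\log n)$ steps.

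Moving the source along an edge of $T_n$ changes its gate in only one block. So a step reverses at most $(1+\diam T_n)\,b^2$ edges. The bound follows, since $b=O(\log n)$ with high probability and $n^{-1/2}\diam T_n$ is tight.
\end{proof}

\section{The Uniform Random Chordal Graph}\label{large}

With no bound on the cliques, a random chordal graph looks quite different. A graph is {\em split} if its vertices can be partitioned into a clique $K$ and an independent set $I$. Write $k=|K|$, and let $N(v)$ and $d_v$ be the neighborhood and degree of $v\in I$.

\begin{defn}
A split graph on $n$ vertices is {\em generic} if it has such a partition in which, for all distinct $u,v\in I$,
\[|k-n/2|\leq n^{2/3},\qquad |d_v-n/4|\leq2n^{2/3},\qquad |N(u)\setminus N(v)|\geq n/10 .\]
\end{defn}

\begin{prop}\label{generic}
A uniform connected chordal graph on $[n]$ is a generic split graph with high probability.
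\end{prop}
\begin{proof}
All split graphs are chordal, and almost all labeled chordal graphs are split, by Bender, Richmond and Wormald~\cite{BRW}. Generic graphs are connected for large $n$, so it is enough to show that almost all split graphs are generic.

Choose uniformly a pair consisting of a split graph and a partition $(K,I)$ of it. The probability that $|K|=k$ is proportional to $\binom nk2^{k(n-k)}$. Given $K$, the edges between $K$ and $I$ are present independently with probability $1/2$. By this formula and Hoeffding's inequality, the three conditions fail with probability $o(n^{-2})$. A clique and an independent set share at most one vertex, so a graph has at most $(n+1)^2$ such partitions. The claim follows.
\end{proof}

For the rest of the section $G$ is generic, $n$ is large, and all estimates are uniform in $G$. Every maximal clique other than $K$ contains about half of $K$, so the overlap parameter $o_G$ of~\cite{BT} is exponentially large. The parts of $H_G$ behind these narrow passages are, however, easy to leave.

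Let $F_v$ be the set of orderings of $K$ whose first $d_v$ entries form $N(v)$, and let $F=\bigcup_{v\in I}F_v$. The sets $F_v$ are disjoint, because none of the $N(v)$ contains another. The fraction of all orderings that lie in $F$ is
\begin{equation}\label{rare}
\sum_{v\in I}\binom{k}{d_v}^{-1}=e^{-\Omega(n)} .
\end{equation}
For an ordering $\omega$ of $K$, let $(\omega,0)$ denote the orientation that follows $\omega$ on $K$ and directs all other edges into $I$. For $\omega\in F_v$ and $1\leq j\leq d_v$, obtain $(\omega,j)$ from it by reversing the edges between $v$ and its last $j$ neighbors.

\begin{prop}\label{structure}
The set $\Omega(G)$ consists exactly of the pairs $(\omega,j)$ above. In $H_G$, the states $(\omega,0)$ and $(\omega',0)$ are adjacent exactly when $\omega$ and $\omega'$ differ by an adjacent transposition, and $(\omega,j)$ is adjacent to $(\omega,j+1)$ whenever both exist. Every other edge joins two states with the same $j\geq1$ and with orderings in the same $F_v$.
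\end{prop}
\begin{proof}
Each $(\omega,j)$ is acyclic and its parent sets are cliques. Conversely, an orientation induces an ordering $\omega$ of $K$. If $v\in I$ has $j\geq1$ outgoing edges, then by acyclicity they go to its last $j$ neighbors. Let $x$ be the very last one. Any $x'$ before $x$ has $x'\to x\leftarrow v$, so $x'\in N(v)$. Thus $\omega\in F_v$, which holds for at most one $v$.

A flip between $K$ and $I$ keeps $\omega$ and changes $j$ by one. A flip inside $K$ changes $\omega$ by an adjacent transposition, and keeps the set of edges directed from $I$ to $K$.
\end{proof}

Let $Y_t$ be the {\em adjacent transposition shuffle} on orderings of $K$, in which each pair of neighboring entries is exchanged at rate one. We need two results about it. Lacoin~\cite[Theorem 2.2]{Lac} proved that, for every $\varepsilon\in(0,1)$, its $\varepsilon$-mixing time is asymptotic to
\[t^*=\frac{k^2\log k}{2\pi^2}.\]
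Next, the positions of a given set of entries evolve as the symmetric exclusion process on the path $[k]$. Liggett's inequality~\cite[Chapter VIII, Proposition 1.7]{Lig} implies that the probability that all the particles lie in a given set at time $t$ is at most the same probability for independent random walks with the same starting points.

\begin{lem}\label{escape}
Let $t_0=\log^4n$. Uniformly in the initial ordering, the probability that $Y$ visits $F$ during $[t_0,n^3]$ is $o(1)$, and the expected time it spends in $F$ during $[0,t_0]$ is at most an absolute constant $C$.
\end{lem}
\begin{proof}
Fix $v\in I$ and put $d=d_v$. Let $p_t$ be the transition kernel of the set of positions of $N(v)$. This set equals $[d]$ exactly when $Y_t\in F_v$. The kernel is symmetric and positive semidefinite. So $p_t([d],[d])$ is nonincreasing in $t$, and $p_t(\eta,[d])\leq p_t([d],[d])^{1/2}$ for every $\eta$.

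Let $1\leq t\leq t_0$, and start a single walk at a point of $(d-\sqrt t,d]$. With probability $1-o(1)$ it does not reach an end of the path by time $t$. By the central limit theorem, it is then to the right of $d$ at time $t$ with probability at least an absolute constant $c_0>0$. There are at least $\sqrt t$ such starting points, so Liggett's inequality gives $p_t([d],[d])\leq(1-c_0)^{\sqrt t}$. Hence there are absolute constants $c,C_0>0$ such that, from any start and for all $t\geq0$,
\begin{equation}\label{decay}
\PP(Y_t\in F_v)\leq C_0\exp\big(-c\sqrt{\min(t,t_0)}\big).
\end{equation}

After visiting $F$, the shuffle stays put for time $1/n$ with probability at least $1/e$. So the probability of a visit during $[t_0,n^3]$ is at most
\[en\int_{t_0}^{n^3+1}\PP(Y_t\in F)\,dt=O\big(n^5e^{-c\log^2n}\big)=o(1).\]

For the second claim, let $r_v$ be the number of elements of $N(v)$ that start outside the first $d_v$ positions. It is also the number of other elements that start inside them. If $d_u\leq d_v$, each element of $N(u)\setminus N(v)$ is counted by $r_u$ or by $r_v$. So $r_u+r_v\geq n/10$ for $u\neq v$, and at most one $v$ has $r_v<n/20$. By~\eqref{decay}, the expected time spent in that $F_v$ during $[0,t_0]$ is bounded. To reach any other $F_v$, the entries in positions $d_v$ and $d_v+1$ must be exchanged at least $n/20$ times. The probability that this happens by time $t_0$ for some $v$ is $e^{-\Omega(n)}$.
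\end{proof}

\begin{thm}\label{cutoff}
Let $G_n$ be a uniform connected chordal graph on $[n]$. For every $\varepsilon\in(0,1)$,
\[\frac{t_{\mix}(G_n,\varepsilon)}{n^4\log n}\longrightarrow\frac1{32\pi^2}\quad\text{in probability}.\]
\end{thm}
\begin{proof}
By Proposition~\ref{generic} we may assume that the graph is generic. Then $m=\binom k2+\sum_{v\in I}d_v\sim n^2/4$, and so $mt^*\sim n^4\log n/(32\pi^2)$. Let $X$ be the edge flip walk run $m$ times faster, so that it crosses each edge of $H_G$ at rate one. We must show that $X$ has cutoff at $t^*$. By~\eqref{rare}, the states with $j\geq1$ have stationary mass $o(1)$.

Start $X$ at $(\omega,0)$, and let $\zeta$ be the first time that $j=1$. By Proposition~\ref{structure}, $X$ can be coupled to follow a shuffle $Y$ until time $\zeta$, and
\begin{equation}\label{kill}
\PP(\zeta>t)=\EE\exp\left(-\int_0^t\mathbf 1_{\{Y_s\in F\}}\,ds\right).
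\end{equation}

For the lower bound, \eqref{rare} and~\eqref{kill} show that $\PP(\zeta\leq n^3)=o(1)$ when $\omega$ is uniform, and hence for some fixed $\omega$. From that start, $X$ follows the shuffle up to time $n^3$ with high probability. The distance of the shuffle from uniform does not depend on its start. By Lacoin's theorem, $X$ is at distance $1-o(1)$ from uniform at time $(1-\delta)t^*$, for any fixed $\delta\in(0,1)$.

For the upper bound, Lemma~\ref{escape}, equation~\eqref{kill} and Jensen's inequality give
\[\PP(\zeta>t_0)\geq e^{-C},\qquad\PP(t_0<\zeta\leq n^3)=o(1),\]
uniformly in $\omega$. While $j\geq1$, Proposition~\ref{structure} shows that $j$ performs a random walk on the path $\{0,\dots,d_v\}$ with rate one across each edge. It reaches $0$ in expected time at most $n^2$.

Now start $X$ anywhere, and consider its successive sojourns in the set $\{j=0\}$. By the strong Markov property, the expected number of sojourns up to and including the first one longer than $t_0$ is at most $e^C$. That sojourn therefore begins at a time with mean $O(n^2)$, and it lasts longer than $n^3$ with probability $1-o(1)$. Put $t_1=n^2\sqrt{\log n}$. Uniformly in the start, with probability $1-o(1)$ we have $j=0$ throughout $[t_1,n^3]$. On this event, $X$ agrees during $[t_1,n^3]$ with a shuffle started from its ordering at time $t_1$. By Lacoin's theorem, $X$ is within $o(1)$ of uniform at time $t_1+(1+\delta)t^*$. Since $t_1=o(t^*)$, the proof is complete.
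\end{proof}

Corollary~\ref{bounded} and Theorem~\ref{cutoff} describe the two ends of the family obtained by letting the clique bound $q$ depend on $n$. We do not know how fast $q$ must grow for the typical mixing time to become polynomial.

\end{document}
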